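# A short proof of strong convergence of the two-step inertial viscosity subgradient extragradient algorithm for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the strong convergence theorem of Khonchaliew, Petrot and Suwannaprapa for their two-step inertial viscosity subgradient extragradient algorithm in a real Hilbert space. The hypotheses, including those on the parameters, are theirs. The equilibrium problem is solvable, and the bifunction is pseudomonotone, Lipschitz-type continuous, sequentially weakly upper semicontinuous in its first variable, and convex, subdifferentiable and lower semicontinuous in its second. The proof rests on one inequality for unsquared distances. It needs no preliminary proof that the iterates are bounded, no auxiliary lemma on real sequences, and no distinction between monotone and nonmonotone error sequences. It also covers a branch of the inertial rule in which an estimate of the original proof can fail.

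*Mathematics Subject Classification.* 65K15, 47H05, 90C33.

*Key words and phrases.* Equilibrium problem, pseudomonotone bifunction, viscosity method, inertial method, strong convergence.

## 1. Introduction

Equilibrium problems, in the form studied by Blum and Oettli [4], provide a common language for optimization problems, variational inequalities and noncooperative games. Given a nonempty closed convex subset $C$ of a real Hilbert space $H$ and a bifunction $f\colon H\times H\to\mathbb R$, one seeks $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$

We write $EP(f,C)$ for the set of such points.

For pseudomonotone, Lipschitz-type continuous bifunctions, Tran et al. [16] studied the extragradient method

$$\begin{cases} y_k=\arg\min\{\lambda f(x_k,y)+\frac12\|y-x_k\|^2: y\in C\},\\ x_{k+1}=\arg\min\{\lambda f(y_k,y)+\frac12\|y-x_k\|^2: y\in C\}. \end{cases} \tag{1.2}$$

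Hieu [8] replaced $C$ in the second program by a half-space and obtained strong convergence through a Halpern step. Versions with self-adaptive step sizes were given by Yang and Liu [18] and, with one inertial term, by Thong et al. [15].

In 2025, Khonchaliew, Petrot and Suwannaprapa [10] combined this scheme with two inertial terms and the viscosity method of Moudafi [13]. They proved strong convergence under the assumptions recalled in Section 3. Their proof first bounds the iterates and expands the squared norm of the inertial point. It then derives a recursion

$$a_{k+1}\le(1-\gamma_k)a_k+\gamma_kb_k \tag{1.3}$$

for the squared error $a_k$. If $\{a_k\}$ is eventually nonincreasing, a lemma of Xu [17] finishes the argument. Otherwise the argument is repeated along indices supplied by a lemma of Maingé [12].

The shortest earlier route to such theorems that we know uses a lemma of Saejung and Yotkaew [14], which packages the two cases into one statement; see, for example, [9, Lemma 2.2 and Theorem 2.3]. Related lemmas appear in [7] and [2, Lemma 3.1], and a general viscosity theorem without inertia appears in [1]. This route still requires a bound on the iterates, the recursion (1.3), and the proof of the sequence lemma.

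In this paper, we prove the theorem of [10] without these three steps. We fix a ball around the expected limit and consider only the indices at which a prescribed decrease towards that ball fails. At those indices a single inequality, (3.9) below, bounds the iterates, forces the residuals to vanish, and then gives a contradiction.

Several ingredients are known. Descent outside a ball by a multiple of a nonsummable step is a classical idea; see Fukushima [6] and Cegielski et al. [5], who use it in Euclidean space after separate lemmas on boundedness and asymptotic regularity. Deducing a small residual from a small loss of distance is the principle of strong quasinonexpansiveness, see [1, 9]. Keeping a residual divided by the anchoring parameter is a device used, together with (1.3), in the literature on Halpern-type methods. Errors that are small relative to that parameter are treated, for instance, in [11, Section 3.5]. Our contribution is to arrange these ideas so that one inequality suffices, and to cover every branch of the inertial rule.

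Section 2 lists the textbook facts that we use. Section 3 states the algorithm and proves the theorem, and Section 4 compares the proof with earlier ones. The extragradient estimate is proved in the Appendix.

## 2. Preliminaries

Strong and weak convergence in $H$ are denoted by $\to$ and $\rightharpoonup$. Every bounded sequence in $H$ has a weakly convergent subsequence, and closed convex sets are weakly closed. A mapping $h\colon H\to H$ is a *$\rho$-contraction* if it is Lipschitz continuous with constant $\rho\in[0,1)$.

**Definition 2.1.** A bifunction $f\colon H\times H\to\mathbb R$ is called

(i) *pseudomonotone on $C$* if $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$;

(ii) *Lipschitz-type continuous on $H$* if, for some $c_1,c_2>0$,

$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in H.$$

Let $D\subset H$ be nonempty, closed and convex, and let $P_D$ be the metric projection onto $D$. The normal cone of $D$ at $z\in D$ and the subdifferential of $g\colon H\to\mathbb R$ at $z\in H$ are

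$$\begin{aligned} N_D(z)&=\{v\in H:\langle v,y-z\rangle\le0,\ \forall y\in D\},\\ \partial g(z)&=\{v\in H:g(y)-g(z)\ge\langle v,y-z\rangle,\ \forall y\in H\}. \end{aligned}$$

We write $\partial_2f(x,z)$ for the subdifferential of $f(x,\cdot)$ at $z$.

**Lemma 2.1.** [3] *The mapping $P_D$ is nonexpansive, and $\langle x-P_D(x),y-P_D(x)\rangle\le0$ for all $x\in H$ and $y\in D$.*

**Lemma 2.2.** [3] *Let $g\colon H\to\mathbb R$ be convex and lower semicontinuous, and let $w\in H$. Then $g+\frac12\|\cdot-w\|^2$ has a unique minimizer $z$ over $D$, and $w-z\in\partial g(z)+N_D(z)$. In particular,*

$$g(y)-g(z)\ge\langle w-z,y-z\rangle,\quad\forall y\in D. \tag{2.4}$$

## 3. Main results

We work under the assumptions of [10]:

- (A1) $\limsup_{k\to\infty}f(u_k,y)\le f(u,y)$ whenever $y\in C$, $\{u_k\}\subset C$ and $u_k\rightharpoonup u$;
- (A2) for every $x\in H$, the function $f(x,\cdot)$ is convex, subdifferentiable and lower semicontinuous on $H$;
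- (A3) $f$ is pseudomonotone on $C$;
- (A4) $f$ is Lipschitz-type continuous on $H$.

The next fact is well known, see [16]. We include the usual argument of Minty type.

**Lemma 3.3.** *Under* (A1)–(A4), *the set $EP(f,C)$ is closed and convex.*

*Proof.* The set $S=\{q\in C:f(y,q)\le0,\ \forall y\in C\}$ is closed and convex by (A2), and it contains $EP(f,C)$ by (A3). Conversely, let $q\in S$, $y\in C$ and $q_t=(1-t)q+ty$ with $0<t<1$. Using (A4) at three equal points and then (A2), we get

$$0\le f(q_t,q_t)\le(1-t)f(q_t,q)+tf(q_t,y)\le tf(q_t,y).$$

Dividing by $t$ and letting $t\to0$ gives $f(q,y)\ge0$ by (A1). Hence $S=EP(f,C)$. $\square$

We now recall the algorithm of [10] for a $\rho$-contraction $h\colon H\to H$.

---

**Algorithm: Two-step IVSE Algorithm** [10]

**Initialization.** Take $\lambda_1>0$, $\tau,\varsigma\in[0,1)$, $\mu\in(0,1)$, and sequences with $0<\inf\beta_k\le\sup\beta_k<1$, $\epsilon_k\ge0$, $0<\alpha_k<\frac1{2-\rho}$ and

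$$\sum_{k=1}^\infty\alpha_k=\infty,\qquad\alpha_k\to0,\qquad\frac{\epsilon_k}{\alpha_k}\to0.$$

Starting from $x_{-1},x_0,x_1\in H$, perform the following steps for $k=1,2,\dots$

**Step 1.** Take $\theta_k\in[0,\overline\theta_k]$ and $\delta_k\in[0,\overline\delta_k]$, where

$$\overline\theta_k=\begin{cases}\min\left\{\tau,\frac{\epsilon_k}{\|x_k-x_{k-1}\|}\right\},&\text{if }x_k\ne x_{k-1},\\ \tau,&\text{otherwise},\end{cases}$$

$$\overline\delta_k=\begin{cases}\min\left\{\varsigma,\frac{\epsilon_k}{\|x_k-x_{k-2}\|},\frac{\epsilon_k}{\|x_{k-1}-x_{k-2}\|}\right\},&\text{if }x_k\ne x_{k-2}\text{ and }x_{k-1}\ne x_{k-2},\\ \varsigma,&\text{otherwise}.\end{cases}$$

**Step 2.** Set $w_k=x_k+\theta_k(x_k-x_{k-1})+\delta_k(x_{k-1}-x_{k-2})$.

**Step 3.** Set $y_k=\arg\min\{\lambda_kf(w_k,y)+\frac12\|y-w_k\|^2:y\in C\}$.

**Step 4.** Take $v_k\in\partial_2f(w_k,y_k)$ with $w_k-\lambda_kv_k-y_k\in N_C(y_k)$, and set

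$$T_k=\{z\in H:\langle w_k-\lambda_kv_k-y_k,z-y_k\rangle\le0\}.$$

**Step 5.** Set $z_k=\arg\min\{\lambda_kf(y_k,y)+\frac12\|y-w_k\|^2:y\in T_k\}$.

**Step 6.** Set $x_{k+1}=\alpha_kh(w_k)+(1-\alpha_k)\big(\beta_kw_k+(1-\beta_k)z_k\big)$.

**Step 7.** With

$$R_k=\|w_k-y_k\|^2+\|z_k-y_k\|^2,\qquad D_k=f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k),$$

set $\lambda_{k+1}=\min\{\lambda_k,\frac{\mu R_k}{2D_k}\}$ if $D_k>0$, and $\lambda_{k+1}=\lambda_k$ otherwise.

---

**Remark 3.1.** (i) By (A4), $D_k>0$ implies $R_k>0$, so every $\lambda_k$ is positive. Lemma 2.2 then shows that $y_k$, $v_k$ and $z_k$ exist.

(ii) The proof in [10] obtains its relation (3.12) from the bound $\delta_k\|x_{k-1}-x_{k-2}\|\le\epsilon_k$. Step 1 guarantees this bound when $x_k\ne x_{k-2}$, but not when $x_k=x_{k-2}\ne x_{k-1}$. For example, in $H=\mathbb R$ it permits $x_{-1}=x_1=0$, $x_0=1$, $\epsilon_1=0$ and $\delta_1=\varsigma=\frac12$. The proof below allows such indices, however often they occur.

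The following lemma is the usual extragradient estimate (compare [18, Lemma 3.2] and [10, Lemma 3.6]), with the term $f(y_k,y)$ retained. In this form it also identifies weak cluster points.

**Lemma 3.4.** *Let $f$ satisfy* (A2) *and* (A4), *and put $\eta=(1-\mu)/2$. Then $\inf_k\lambda_k>0$, and there is $k_0$ such that*

$$\|z_k-y\|^2+\eta R_k\le\|w_k-y\|^2+2\lambda_kf(y_k,y),\quad\forall y\in C,\ \forall k\ge k_0. \tag{3.5}$$

*Proof.* See the Appendix. $\square$

We can now prove [10, Theorem 3.1].

**Theorem 3.1.** *Let $f$ satisfy* (A1)–(A4), *let $EP(f,C)\neq\emptyset$, and let $h\colon H\to H$ be a $\rho$-contraction. Then every sequence $\{x_k\}$ generated by the Two-step IVSE Algorithm converges strongly to the unique point $p\in EP(f,C)$ with $p=P_{EP(f,C)}h(p)$.*

*Proof.* By Lemmas 2.1 and 3.3, $P_{EP(f,C)}h$ is a contraction on $H$, so it has a unique fixed point $p$. Put

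$$s_k=\|x_k-p\|,\qquad d_k=\|w_k-p\|-\|z_k-p\|.$$

Since $f(y_k,p)\le0$ by (A3), inequality (3.5) with $y=p$ gives, for $k\ge k_0$,

$$d_k\ge0\quad\text{and}\quad\eta R_k\le\|w_k-p\|^2-\|z_k-p\|^2\le2\|w_k-p\|\,d_k. \tag{3.6}$$

Fix $r>0$. We shall show that $s_k\le r$ for all large $k$. Put

$$\kappa=\frac{(1-\rho)r}{2},\qquad M_k=\max\{r,\ s_k,\ (1-\varsigma)s_k+\varsigma s_{k-1}\}.$$

Then

$$\|w_k-p\|\le M_k+2\epsilon_k. \tag{3.7}$$

Indeed, the first inertial term in Step 2 has norm at most $\epsilon_k$, and so does the second unless $x_k=x_{k-2}$. In that event $x_k+\delta_k(x_{k-1}-x_{k-2})=(1-\delta_k)x_k+\delta_kx_{k-1}$. The distance from this point to $p$ is at most $(1-\delta_k)s_k+\delta_ks_{k-1}\le M_k$, because $0\le\delta_k\le\varsigma$.

We claim that

$$s_{k+1}\le M_k-\kappa\alpha_k\quad\text{for all large }k. \tag{3.8}$$

Suppose instead that $s_{k+1}>M_k-\kappa\alpha_k$ on an infinite set $K$ of indices $k\ge k_0$. Until the claim is proved, $k$ lies in $K$ and all limits are taken along $K$.

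We have $s_{k+1}>r-\kappa\ge r/2$, so the unit vector $e_k=(x_{k+1}-p)/s_{k+1}$ is defined. Subtracting $p$ in Step 6 and taking the inner product with $e_k$, we get

$$\begin{aligned} s_{k+1}&\le\alpha_k\langle h(p)-p,e_k\rangle+\alpha_k\rho\|w_k-p\|+(1-\alpha_k)\big(\beta_k\|w_k-p\|+(1-\beta_k)\|z_k-p\|\big)\\ &=\alpha_k\langle h(p)-p,e_k\rangle+\big(1-(1-\rho)\alpha_k\big)\|w_k-p\|-(1-\alpha_k)(1-\beta_k)d_k. \end{aligned}$$

Insert $s_{k+1}>M_k-\kappa\alpha_k$ and (3.7), cancel $M_k$, and divide by $\alpha_k$. This gives

$$(1-\rho)M_k+\frac{(1-\alpha_k)(1-\beta_k)}{\alpha_k}\,d_k\ \le\ \kappa+\frac{2\epsilon_k}{\alpha_k}+\langle h(p)-p,e_k\rangle. \tag{3.9}$$

The right-hand side is bounded, since $\|e_k\|=1$. Both terms on the left are nonnegative, and the coefficient of $d_k$ tends to infinity. Hence $\{M_k\}_{k\in K}$ is bounded and $d_k\to0$. By (3.7) and (3.6), $\{w_k\}_{k\in K}$ is bounded and $R_k\to0$. Thus $y_k-w_k\to0$, $z_k-w_k\to0$, and

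$$x_{k+1}-w_k=\alpha_k(h(w_k)-w_k)+(1-\alpha_k)(1-\beta_k)(z_k-w_k)\to0.$$

After replacing $K$ by an infinite subset, we may therefore assume that $y_k$ and $x_{k+1}$ converge weakly to the same point $q\in C$. For each $y\in C$, (3.5) yields

$$2\lambda_kf(y_k,y)\ge\|z_k-y\|^2-\|w_k-y\|^2\to0.$$

As $\inf_k\lambda_k>0$, assumption (A1) gives $f(q,y)\ge0$. So $q\in EP(f,C)$, and by Lemma 2.1,

$$\langle h(p)-p,x_{k+1}-p\rangle\to\langle h(p)-p,q-p\rangle\le0.$$

Since $s_{k+1}>r/2$, it follows that $\limsup\langle h(p)-p,e_k\rangle\le0$. The right-hand side of (3.9) thus has upper limit at most $\kappa$, while the left-hand side is at least $(1-\rho)r=2\kappa$. This contradiction proves (3.8).

Finally, (3.8) and $s_k\le M_k$ imply that

$$M_{k+1}\le\max\{r,\ M_k-(1-\varsigma)\kappa\alpha_k\}$$

for all $k$ from some index $k_1$ on. By induction,

$$s_{n+1}\le M_{n+1}\le\max\Big\{r,\ M_{k_1}-(1-\varsigma)\kappa\sum_{k=k_1}^n\alpha_k\Big\},\quad\forall n\ge k_1.$$

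The last expression equals $r$ for large $n$, because $\sum\alpha_k=\infty$. Since $r>0$ was arbitrary, $x_k\to p$. $\square$

**Remark 3.2.** The bounds $\inf\beta_k>0$, $\sup\beta_k<1$ and $\alpha_k<\frac1{2-\rho}$ were not used in full. The same proof applies if they are replaced by $\alpha_k\in(0,1)$, $\beta_k\in[0,1)$ and $\alpha_k/(1-\beta_k)\to0$, with the other hypotheses unchanged.

## 4. Comparison with earlier proofs

Table 1 compares the proof above with the original one and with the route through the Saejung–Yotkaew lemma, as carried out for a Halpern iteration in [9, Theorem 2.3]. Applied to the present algorithm, all three need an extragradient estimate and a weak compactness argument.

**Table 1.** Further steps required by each proof

| Step | Proof in [10] | Route through [14] | Section 3 |
|---|---|---|---|
| Prior bound on the whole sequence | yes | yes | no |
| Recursion (1.3) for the squared error | yes | yes | no |
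| Auxiliary lemmas on real sequences | Xu; Maingé | Saejung–Yotkaew | none |
| Monotone and nonmonotone cases | yes | absorbed in the lemma | no |

The saving comes from testing Step 6 against a unit vector. In (1.3), the term $b_k$ contains an inner product such as $\langle h(p)-p,x_{k+1}-p\rangle$, which is controlled by first bounding the iterates. Its counterpart in (3.9) is at most $\|h(p)-p\|$ from the outset.

Moreover, the derivation of (1.3) in [10] uses the bound discussed in Remark 3.1(ii), so an argument based on it needs a supplement when $x_k=x_{k-2}\neq x_{k-1}$. Here that branch is handled by the third entry of $M_k$, which serves no other purpose.

## 5. Conclusions

The strong convergence theorem for the Two-step IVSE Algorithm holds exactly as stated in [10], under (A1)–(A4), solvability of the problem and the original parameter conditions. Beyond textbook facts, its proof needs only Lemma 3.3, the estimate (3.5) and the descent property (3.8). Since (3.8) is obtained by weak compactness, the argument gives no rate of convergence.

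## Appendix

*Proof of Lemma 3.4.* By (A4), $D_k\le LR_k$ with $L=\max\{c_1,c_2\}$. Step 7 therefore shows that $\{\lambda_k\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/(2L)\}>0$. In particular, $\lambda_k/\lambda_{k+1}\to1$. Step 7 also gives $2\lambda_{k+1}D_k\le\mu R_k$. Since $\mu<1-\eta$, there is $k_0$ such that

$$2\lambda_kD_k\le(1-\eta)R_k,\quad\forall k\ge k_0. \tag{A.10}$$

Let $y\in C$. From $v_k\in\partial_2f(w_k,y_k)$ and $z_k\in T_k$, we have

$$\lambda_k[f(w_k,z_k)-f(w_k,y_k)]\ge\lambda_k\langle v_k,z_k-y_k\rangle\ge\langle w_k-y_k,z_k-y_k\rangle.$$

The normal cone condition in Step 4 says that $C\subset T_k$. Hence (2.4), applied to Step 5, gives

$$\lambda_k[f(y_k,y)-f(y_k,z_k)]\ge\langle w_k-z_k,y-z_k\rangle.$$

Add these two inequalities, multiply by $2$, and apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ to both inner products. The terms $\|w_k-z_k\|^2$ cancel, leaving

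$$2\lambda_kD_k+2\lambda_kf(y_k,y)\ge R_k+\|z_k-y\|^2-\|w_k-y\|^2.$$

Together with (A.10), this gives (3.5). $\square$
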